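# The Critical Denial-of-Service Duration for Learning Optimal Set-Point Regulators: Local Minimax Rates Against Packet-Reading Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denial-of-service (DoS) attacker that reads each measurement before dropping it can bias a learning controller without altering any data. This paper finds the exact attack duration at which learning loses its attack-free rate. The plant is linear and discrete-time, with a nonsingular state matrix, a measured state, a hold actuator and a constant disturbance. The noise is a martingale difference of unknown law with a Gaussian component, and an initial gain keeps the experiment stable. Let $1/T$ be the permitted DoS duty cycle. Let $G_c$ be the least $l$ such that $1\in\mathrm{conv}\{r,\dots,r^l\}$ for some $r=\mu/\lambda\ne1$, where $\lambda$ is a pole and $\mu$ is a pole or $1$. Near a given plant, the minimax error of the state and input matrices after $N$ steps has order $N^{-1/2}$ if $1/T<1-1/G_c$. Otherwise it has order $(\log N)^{-1/2}$, or order one if classical aliasing occurs. For almost every cost weight, the same rates hold for the optimal regulator gain.

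## I. INTRODUCTION

Adaptive dynamic programming makes it possible to learn an optimal output regulator from input-state data [2]. When the data cross a network, a denial-of-service (DoS) attacker can remove some of them. The standard attack model bounds the number of denied instants in every time window [3]. Learning under this model has been studied for continuous-time plants in [4], [5]. For discrete-time plants, Chakraborty, Gao, Vamvoudakis and Jiang [1] run policy iteration on the surviving samples and give a sufficient DoS bound for closed-loop stability.

However, the learning result of [1] assumes noise-free data and a rank condition on the surviving samples. It leaves open how much DoS the learning itself can withstand. With noise, this is not a matter of rank, because an attacker that reads the packets chooses which noise realizations are seen. Least squares on the surviving transitions can then be inconsistent at an arbitrarily small duty cycle (Section V).

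The closest statistical result is due to Plevrakis [6], who learns linear dynamics from censored states when the noise is Gaussian and the censoring sets are available to the learner. Bernoulli losses are treated in [7], and adversarial corruption, with an error floor, in [8]. For independent data with unknown value-dependent losses, a mean can be estimated only at a logarithmic rate in the Gaussian case, and not consistently under a variance bound [9]. Moment estimators for Markov processes sampled with a state-dependent intensity appear in [10]. Under periodic sampling, the known obstruction is aliasing, which arises locally when a ratio of poles is a root of unity [11], [12].

In this paper, we determine the critical DoS duration for learning, plant by plant and in closed form, together with the local minimax rates on both sides of it. We use the duration constraint of [1], [3], a constant exosignal and a nonsingular state matrix. The noise is a martingale difference with a Gaussian component, and a resilient initial gain is given. The attacker may use any causal rule, which is unknown to the learner. The obstruction we find contains aliasing as a special case but, unlike aliasing, it affects open sets of plants. It never affects plants with positive real poles. The proofs use two standard tools, optional stopping and Le Cam's two-point method. To our knowledge, the threshold and both constructions behind it are new.

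Section II states the problem. Section III gives the main theorem and proves its lower bounds. Section IV constructs the learning algorithm and proves the upper bounds. Section V gives examples, and Section VI concludes.

**Facts and notations:** $|\cdot|$ denotes the Euclidean norm, the induced norm or the cardinality. $\sigma(A)$ is the spectrum of $A$, and conv is the convex hull. $\langle X_t\rangle_{\mathcal S}$ is the average of $X_t$ over $t\in\mathcal S$. We write $S_g(r)=1+r+\dots+r^{g-1}$. The positive constants $c$ and $L$ may change from line to line. They depend on the fixed problem data, but not on $N$, the noise law or the attack. $a_N\asymp b_N$ means $cb_N\le a_N\le Lb_N$ for all large $N$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Consider the system
$$x_{k+1}=Ax_k+Bu_k+d+v_{k+1},\qquad e_k=Cx_k-y_d,\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k,e_k\in\mathbb R$, and $x_0$ is fixed. This is the plant of [1] with a constant exostate and with process noise $v_k$. The row $C$ and the set point $y_d$ are known. The parameter $\Theta=[A\ B\ d]$ is only known to lie in a compact set $\mathcal P$. Define the column vectors $\xi_k=(x_k,u_k)$ and $\phi_k=(x_k,u_k,1)$.

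**Assumption 2.1:** $A$ is nonsingular, $(A,B)$ is stabilizable, and $\begin{bmatrix}A-I&B\\C&0\end{bmatrix}$ is nonsingular. □

The first condition holds for every exactly sampled continuous-time plant without delay. With the internal model $z_{k+1}=z_k+e_k$, the augmented pair
$$\bar A=\begin{bmatrix}A&0\\C&1\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix}$$
is stabilizable. For a state weight $Q\succ0$ and unit input weight, the optimal regulator of [1] has the gain $K^\star=(1+\bar B^{\rm T}P^\star\bar B)^{-1}\bar B^{\rm T}P^\star\bar A$, where $P^\star$ is the stabilizing solution of
$$\bar A^{\rm T}P\bar A-P+Q-\bar A^{\rm T}P\bar B(1+\bar B^{\rm T}P\bar B)^{-1}\bar B^{\rm T}P\bar A=0.\tag{2}$$
The derivative of (2) in $P$ is $X\mapsto A_c^{\rm T}XA_c-X$, with $A_c=\bar A-\bar BK^\star$ Schur. This map is invertible, so $K^\star$ is real analytic in $(A,B,Q)$. It does not depend on $d$.

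All signals are adapted to a filtration $(\mathcal F_k)$. Fix $\beta\in(0,1)$, $s>0$ and $\bar s>s\sqrt n$.

**Assumption 2.2 (Noise):** Given $\mathcal F_k$, the vector $v_{k+1}$ has mean zero, $\mathbb E[|v_{k+1}|^2\mid\mathcal F_k]\le\bar s^2$, and the law of $v_{k+1}$ is bounded below by the measure $\beta\,\mathcal N(0,s^2I)$. □

Each instant is either *received* or *denied*, and instant $0$ is received. Let $\Lambda_D(k_1,k_2)$ be the set of denied instants in $[k_1,k_2]$. Fix $T>1$ and $\kappa\ge2$.

**Assumption 2.3 (DoS duration):** The event that $k$ is denied belongs to $\mathcal F_k$, and for all $k_2\ge k_1\ge0$,
$$|\Lambda_D(k_1,k_2)|\le\kappa+\frac{k_2-k_1}{T}.\tag{3}$$
□

The attacker may therefore know the plant and the algorithm, and may read $x_k$ before deciding on instant $k$. No bound on the DoS frequency is imposed. As in [1], both channels fail together and the actuator holds its value. During learning,
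$$u_k=\begin{cases}-K_0x_k+\eta_k,&k\text{ received},\\u_{k-1},&k\text{ denied}.\end{cases}\tag{4}$$
The exploration signal $\eta_k$ is centered Gaussian with a fixed positive variance, and is independent of $(\mathcal F_{k-1},v_k)$.

**Assumption 2.4 (Initial gain):** There are $c_0>0$ and $\rho_0\in(0,1)$ such that, for all $\Theta\in\mathcal P$, all sequences $v,\eta$ (with $v_0=0$) and all attacks satisfying (3),
$$|\xi_k|\le c_0\Big(1+\sum_{j\le k}\rho_0^{k-j}(|v_j|+|\eta_j|)\Big).\tag{5}$$
□

If every $A$ in $\mathcal P$ is Schur, this holds with $K_0=0$ for every $T>1$.

A *scenario* consists of a plant in $\mathcal P$, a noise and an attack satisfying Assumptions 2.2–2.3. The *data* are the pairs $(t,\xi_t)$ for the received instants $t\le N$.

**Problem 2.1:** For $f=[A\ B]$ and $f=K^\star$, find the order of the minimax error $\mathrm{err}_N(f)$. This is the infimum of all $\alpha$ for which some function $\hat f$ of the data satisfies $\mathbb P(|\hat f-f|>\alpha)\le1/4$ in every scenario. □

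Let $k^+$ be the first received instant after $k$. For a received $t$, call $g_t=t^+-t$ its *gap*. Define
$$G=\Big\lfloor\frac{T}{T-1}\Big\rfloor,\quad H=\Big\lfloor\frac{(\kappa+1)T}{T-1}\Big\rfloor,\quad M=\Big\lfloor\frac{\kappa}{(G+1)(1-1/T)-1}\Big\rfloor .$$
A gap is *long* if it exceeds $G$.

**Lemma 2.1:** Under (3), no gap exceeds $H$, and at most $M$ consecutive gaps are long. Conversely, every attack without long gaps satisfies (3).

*Proof:* A run of $m$ gaps of total length $\ell$ contains $\ell-m$ denied instants, so $\ell(1-1/T)-m\le\kappa$. Taking $m=1$ gives the first claim, and taking $\ell\ge m(G+1)$ gives the second.

Without long gaps, any $\ell+1$ consecutive instants include at least $\lfloor(\ell+1)/G\rfloor$ received ones. The number denied is then at most $(\ell+2)(1-1/G)\le2+\ell/T$. ∎

## III. LEARNABILITY ANALYSIS UNDER DoS ATTACKS

**Definition 3.1:** Let
$$\mathcal R_l=\{r\in\mathbb C:\ 0\in\mathrm{conv}\{S_1(r),\dots,S_l(r)\}\},$$
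$$\mathrm{rat}(A)=\{\mu/\lambda:\ \lambda\in\sigma(A),\ \mu\in\sigma(A)\cup\{1\}\}.$$
Let $G_c$ be the least $l$ for which $\mathcal R_l$ meets $\mathrm{rat}(A)$, and put
$$T_c(A)=\frac{G_c}{G_c-1}.\tag{6}$$
If there is no such $l$, put $G_c=\infty$ and $T_c(A)=1$. The plant is *resonant* if $\mathcal R_G$ meets $\mathrm{rat}(A)$, which is equivalent to $T\le T_c(A)$. It is *aliased* if $S_g(r)=0$ for some $g\le G$ and $r\in\mathrm{rat}(A)$. □

Every aliased plant is resonant. The sets $\mathcal R_l$ are closed, and $\mathcal R_1$ is empty. Multiplying by $r-1$ shows that $r\in\mathcal R_l$ if and only if $r\neq1$ and $\mathbb E\,r^g=1$ for some random $g\in\{1,\dots,l\}$. The reciprocals of these points are eigenvalues of stochastic Leslie matrices, whose location is studied in [13].

**Theorem 3.1:** Fix $T>1$, $\kappa\ge2$ and a plant $\Theta_0=[A_0\ B_0\ d_0]$ satisfying Assumption 2.1. Let $\mathcal P$ be a closed ball of sufficiently small positive radius centered at $\Theta_0$, and let Assumption 2.4 hold. Then
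$$\mathrm{err}_N([A\ B])\asymp\begin{cases}N^{-1/2},&T>T_c(A_0),\\(\log N)^{-1/2},&T\le T_c(A_0),\ \Theta_0\text{ not aliased},\\1,&\Theta_0\text{ aliased}.\end{cases}\tag{7}$$
The upper bounds also hold for $\mathrm{err}_N(K^\star)$ for every $Q\succ0$. The lower bounds hold for $\mathrm{err}_N(K^\star)$ for Lebesgue-almost every $Q\succ0$.

The upper bounds are proved in Section IV. The lower bounds rest on the next theorem, which is not restricted to the input (4).

**Theorem 3.2:** Let $A_0$ be nonsingular and $T\le T_c(A_0)$. There are a constant $c>0$ and a smooth curve $\Theta_\delta$ through $\Theta_0$, with $\frac{d}{d\delta}[A_\delta\ B_\delta]\ne0$ at $\delta=0$, for which the following holds.

Run $\Theta_0$ with suitable i.i.d. Gaussian noise and a suitable attack independent of it, both satisfying Assumptions 2.2–2.3. Let any causal rule choose the inputs at received instants from the data. For all $U\ge1$ and $|\delta|\le c/U$, there are a noise and an attack for $\Theta_\delta$ on the same probability space, satisfying Assumptions 2.2–2.3, such that the two plants produce the same data whenever $\max_{k\le N}|\phi_k|\le U$. If $\Theta_0$ is aliased, the data can be made to agree at all times, for every $|\delta|\le c$.

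*Proof:* *Step 1: the curve.* Choose $r=\mu/\lambda\in\mathrm{rat}(A_0)\cap\mathcal R_G$ and a random $g\in\{1,\dots,G\}$ with $\mathbb E\,r^g=1$. In the aliased case, choose them so that $g$ is constant. Let
$$\mathbf A=\begin{bmatrix}A_0&B_0&d_0\\0&1&0\\0&0&1\end{bmatrix},\qquad\Pi=[I_n\ \ 0\ \ 0].$$
Take nonzero complex vectors $h=(h_0,0,0)$ and $w$ with $\mathbf Ah=\lambda h$ and $w^{\rm T}\mathbf A=\mu w^{\rm T}$. If $\mu=1$, take $w=(0,1,0)$. If $\mu\ne1$, then necessarily $\Pi w\ne0$. Put
$$X_j=\mathrm{Re}(r^jhw^{\rm T}),\qquad\mathbf A_\delta=(I+\delta X_0)^{-1}\mathbf A(I+\delta X_0).$$
The last two rows of $X_0$ vanish, so $\mathbf A_\delta$ has the same last two rows as $\mathbf A$. Define $\Theta_\delta=\Pi\mathbf A_\delta$.

The derivative of $\mathbf A_\delta$ at zero is $\mathrm{Re}((\lambda-\mu)hw^{\rm T})$, and $\lambda\neq\mu$. After multiplying $h$ by $\sqrt{-1}$ if necessary, its $[A\ B]$ block is nonzero. Since $\mathbf A^{-j}X_0\mathbf A^j=X_j$ and $\mathbb EX_g=X_0$,
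$$\mathbb E[\mathbf A_\delta^{-g}\mathbf A^g]=(I+\delta X_0)^{-1}(I+\delta\,\mathbb EX_g)=I.\tag{8}$$

*Step 2: the first plant.* Choose $s_0>s$ with $(s/s_0)^n>\beta$ and $ns_0^2<\bar s^2$. Let the $v_k$ be i.i.d. $\mathcal N(0,s_0^2I)$. Let the gaps be independent copies of $g$, which is allowed by Lemma 2.1. Let $\mathcal F_k$ contain the noise, the learner's randomization and the attack decisions up to time $k$ only.

For $\Sigma\succ s^2I$, consider the infimum of the ratio of the densities of $\mathcal N(m,\Sigma)$ and $\mathcal N(0,s^2I)$. It is continuous in $(m,\Sigma)$ and equals $(s/s_0)^n$ at $(0,s_0^2I)$. Hence $(0,s_0^2I)$ has a neighborhood $\mathcal O$ in which every Gaussian law meets the second-moment bound and the lower bound of Assumption 2.2. Mixtures of such laws meet them as well.

*Step 3: the second plant.* Let $j_k$ be the time elapsed since the latest received instant, so that $j_k=0$ when $k$ is received. For each $j$ with $\mathbb P(g>j)>0$, define
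$$\Gamma_j=\mathbb E[\mathbf A_\delta^{j-g}\mathbf A^{g-j}\mid g>j].$$
Then $\Gamma_j=I+O(\delta)$, its last two rows are those of $I$, and $\Gamma_0=I$ by (8). Keep the same denied instants and set $\phi'_k=\Gamma_{j_k}\phi_k$. This trajectory has the same inputs as the first, and the same states at received instants.

Given $j_k=j$, we have $j_{k+1}=0$ if the current gap equals $j+1$, and $j_{k+1}=j+1$ otherwise. Therefore
$$\mathbb E[\Gamma_{j_{k+1}}\mid\mathcal F_k]\,\mathbf A=\mathbb E[\mathbf A_\delta^{j+1-g}\mathbf A^{g-j-1}\mid g>j]\,\mathbf A=\mathbf A_\delta\Gamma_j.\tag{9}$$
In both cases $x'_{k+1}=\Pi\Gamma_{j_{k+1}}(\mathbf A\phi_k+\Pi^{\rm T}v_{k+1})$. So $x'$ solves (1) for $\Theta_\delta$ with the noise
$$v'_{k+1}=\Pi\Gamma_{j_{k+1}}\Pi^{\rm T}v_{k+1}+\Pi(\Gamma_{j_{k+1}}\mathbf A-\mathbf A_\delta\Gamma_{j_k})\phi_k.\tag{10}$$
By (9) and independence, $\mathbb E[v'_{k+1}\mid\mathcal F_k]=0$. Given $\mathcal F_k$ and $j_{k+1}$, this noise is Gaussian with mean $O(|\delta||\phi_k|)$ and covariance $s_0^2I+O(\delta)$. These parameters lie in $\mathcal O$ when $|\phi_k|\le U$ and $|\delta|\le c/U$.

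From the first $k$ with $|\phi_k|>U$ onward, drive the second plant by $v$ instead of (10). Assumption 2.2 then holds at all times, which proves the first claim.

If $g$ is constant, $j_{k+1}$ is determined by $j_k$. The second term of (10) then vanishes by (9), and no switch is needed. ∎

**Remark 3.1:** In the second scenario, the decision on instant $k+1$ is correlated with $v'_{k+1}$. The attacker realizes it by reading $x'_{k+1}$ and dropping it with the corresponding conditional probability. The law of $v'_{k+1}$ depends on the past, as Assumption 2.2 permits. The theorem does not cover a learner who knows that the noise is i.i.d. □

The next lemma transfers lower bounds from the plant to the gain.

**Lemma 3.1:** Let Assumption 2.1 hold and let $[\dot A\ \dot B]\ne0$. For almost every $Q\succ0$, the derivative of $K^\star$ in the direction $[\dot A\ \dot B]$ is nonzero.

*Proof:* The derivative is real analytic in $Q$, so it suffices to show that it is not identically zero. Suppose that it is.

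For $b^{\rm T}\bar B\ne0$, put $K_b=b^{\rm T}\bar A/(b^{\rm T}\bar B)$. Take $P^\star$ for any one $Q$, and let $b=P^\star\bar B$. Then $K_b$ minimizes the next value of the quadratic form defined by $P^\star$, so it is stabilizing. The same holds for all $b$ in an open set around this vector.

For such $b$, use the state weight $bb^{\rm T}+\epsilon I$ and the input weight $\epsilon$. At $\epsilon=0$, the Riccati equation has the solution $bb^{\rm T}$, with the stabilizing gain $K_b$. By the implicit function theorem, the gain is smooth in $(\epsilon,A,B)$ near $\epsilon=0$. For $\epsilon>0$ it equals $K^\star$ for $Q=I+bb^{\rm T}/\epsilon$. Hence the derivative of $K_b$ vanishes:
$$(b^{\rm T}\bar B)\,b^{\rm T}\dot{\bar A}=(b^{\rm T}\dot{\bar B})\,b^{\rm T}\bar A.$$
This polynomial identity extends to all $b$. Since $\bar A$ is nonsingular, $b\perp\bar B$ implies $b\perp\dot{\bar B}$. Thus $\dot{\bar B}=\alpha\bar B$ for some $\alpha$, and then $\dot{\bar A}=\alpha\bar A$. The last diagonal entry gives $\alpha=0$, a contradiction. ∎

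*Proof of the lower bounds in Theorem 3.1:* Suppose that two scenarios, with targets $f$ and $f'$, produce the same data with probability at least $2/3$. An estimator that is accurate with probability $3/4$ in each then has, with positive probability, a single value that is accurate for both. Hence $\mathrm{err}_N\ge|f-f'|/2$.

If $T\le T_c(A_0)$, apply Theorem 3.2. By (5) and the Gaussian tail bound, $\max_{k\le N}|\phi_k|\le L\sqrt{\log N}$ with probability at least $2/3$. We may therefore take $\delta=c/\sqrt{\log N}$. In the aliased case we take $\delta=c$.

For the first line of (7), use Gaussian noise and no attack, and change $B_0$ by a vector of length $\delta$. By (5), the Kullback–Leibler divergence between the two data laws is $\delta^2\sum_{k<N}\mathbb Eu_k^2/(2s_0^2)\le LN\delta^2$. For $\delta=c/\sqrt N$, Pinsker's inequality gives the required coupling.

In each case the two values of $[A\ B]$ differ by at least $c\delta$. By Lemma 3.1, so do the two gains, for almost every $Q$. ∎

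## IV. LEARNING-BASED DESIGN UNDER DoS ATTACKS

In this section, $\mathcal P$ is any compact set on which Assumptions 2.1 and 2.4 hold. Define
$$\mathcal A=\begin{bmatrix}A&B\\0&1\end{bmatrix},\qquad\Phi_g(\Theta)=[A^g\ \ S_g(A)B],\qquad\nu_t=\sum_{j=1}^H|v_{t+j}|.$$
Note that $\mathbb E[\nu_t^2\mid\mathcal F_t]\le H^2\bar s^2$.

For a candidate $\Theta'\in\mathcal P$ and a received $t$ with gap $g$, we carry the prediction error back to the start of the gap:
$$y_t(\Theta')=A'^{\,1-g}\big(x_{t+g}-\Phi_g(\Theta')\xi_t-S_g(A')d'\big).$$
This residual is computable from the data. With $\Delta=\Theta-\Theta'$, write (1) as $x_{k+1}=\Theta'\phi_k+v_{k+1}+\Delta\phi_k$. Iterating over the gap gives
$$y_t(\Theta')=\sum_{j=0}^{H-1}A'^{-j}\mathbf 1_{\{g_t>j\}}v_{t+j+1}+\chi_t,\qquad\chi_t=\sum_{j=0}^{g_t-1}A'^{-j}\Delta\phi_{t+j}.\tag{11}$$
Since $\{g_t>j\}\in\mathcal F_{t+j}$, the first sum has conditional mean zero under every attack.

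The attacker might still mix gap lengths so that the signals $\chi_t$ cancel. We first show that, without resonance, there are starting points from which short gaps cannot cancel. We then show how to collect samples near these points with few long gaps.

**Lemma 4.1:** Let $A$ be nonsingular, and let $\mathcal M$ be a real square matrix with $\mu/\lambda\notin\mathcal R_G$ for all $\lambda\in\sigma(A)$ and $\mu\in\sigma(\mathcal M)$. For every real matrix $Y\ne0$ of compatible size, there are real vectors $h,a$ such that
$$\sum_{j=0}^{g-1}h^{\rm T}A^{-j}Y\mathcal M^ja>0,\qquad g=1,\dots,G.\tag{12}$$

*Proof:* Consider pairs of an $A^{\rm T}$-invariant real subspace $\mathcal H$ and an $\mathcal M$-invariant real subspace $\mathcal V$ on which the form $h^{\rm T}Ya$ is not identically zero. Choose a pair of least total dimension. Let $\mathcal H_0\subset\mathcal H$ and $\mathcal V_0\subset\mathcal V$ be maximal proper invariant subspaces.

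By minimality, the form vanishes on $\mathcal H_0\times\mathcal V$ and on $\mathcal H\times\mathcal V_0$. It therefore defines a nonzero form on the two quotients. Each quotient is irreducible, so it can be identified with $\mathbb R$ or $\mathbb C$, with $A^{\rm T}$ and $\mathcal M$ acting as multiplication by eigenvalues $\lambda$ and $\mu$.

Suppose that both quotients are $\mathbb C$. The form is $\mathrm{Re}(\alpha_1ha)+\mathrm{Re}(\alpha_2h\bar a)$ with $(\alpha_1,\alpha_2)\ne0$, and the sum in (12) equals
$$\mathrm{Re}\big(\alpha_1ha\,S_g(\mu/\lambda)\big)+\mathrm{Re}\big(\alpha_2h\bar a\,S_g(\bar\mu/\lambda)\big).$$
Neither ratio is in $\mathcal R_G$. By strict separation, there are unit complex numbers $\omega_1,\omega_2$ with $\mathrm{Re}(\omega_1S_g(\mu/\lambda))>0$ and $\mathrm{Re}(\omega_2S_g(\bar\mu/\lambda))>0$ for all $g\le G$. The arguments of $ha$ and $h\bar a$ can be assigned independently. Choosing $\alpha_1ha=|\alpha_1|\omega_1$ and $\alpha_2h\bar a=|\alpha_2|\omega_2$ gives (12).

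If exactly one quotient is $\mathbb C$, the same argument applies with $\alpha_2=0$. If both are $\mathbb R$, every $S_g(\mu/\lambda)$ with $g\le G$ is positive, because $S_1=1$ and their convex hull avoids zero. It then suffices to choose the sign of $h$. ∎

**Lemma 4.2:** Suppose that no plant in $\mathcal P$ is resonant. There are finitely many points $b_i\in\mathbb R^{n+1}$ and constants $\gamma,\varrho>0$, $\epsilon\in(0,1)$ with the following property. For all $\Theta,\Theta'\in\mathcal P$ with $|A-A'|\le\varrho$, there is an $i$ such that
$$|\langle\chi_t\rangle_{\mathcal S}|\ge\gamma|\Theta-\Theta'|$$
for every nonempty finite set $\mathcal S$ of received instants on which $|\xi_t-b_i|\le1$, the fraction of long gaps is at most $\epsilon$, and $\langle\nu_t\rangle_{\mathcal S}\le2H\bar s$.

*Proof:* Since $\chi_t$ is linear in $\Delta$, treat $\Delta=[\Delta_1\ \Delta_d]$ as a free matrix of norm one, with last column $\Delta_d$. If $|\xi_t-b|\le1$ and $j<g_t$, then $|\xi_{t+j}-\mathcal A^jb|\le L(1+\nu_t)$. Hence, for $|h|=1$,
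$$h^{\rm T}\chi_t\ge F_{g_t}-L_1|\Delta_1|(1+\nu_t),\qquad F_g=\sum_{j=0}^{g-1}h^{\rm T}A'^{-j}(\Delta_1\mathcal A^jb+\Delta_d),\tag{13}$$
where $L_1$ does not depend on $b$. Define the margin
$$\psi_{h,b}(\Theta,A',\Delta)=\min_{g\le G}F_g-L_1|\Delta_1|(1+2H\bar s).$$

When $A'=A$, some pair $(h,b)$ has a positive margin. If $\Delta_1\ne0$, apply Lemma 4.1 with $Y=\Delta_1$ and $\mathcal M=\mathcal A$, and let $b$ be a large multiple of $a$. If $\Delta_1=0$, apply it with $Y=\Delta_d$ and $\mathcal M=1$, and absorb the sign of $a$ into $h$.

The margin is continuous, and $(\Theta,\Delta)$ ranges over a compact set. So there are finitely many pairs $(h_i,b_i)$ and $\gamma,\varrho>0$ with $\max_i\psi_{h_i,b_i}\ge2\gamma$ whenever $|A-A'|\le\varrho$.

Let $\bar F\ge\gamma$ bound $|F_g|$ for these pairs, for all $g\le H$ and all $\Theta,\Theta',\Delta$. Put $\epsilon=\gamma/(4\bar F)$. For the maximizing $i$, averaging (13) gives $h_i^{\rm T}\langle\chi_t\rangle_{\mathcal S}\ge2\gamma-2\epsilon\bar F\ge\gamma$. ∎

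Call a random set $\mathcal S$ of instants *adapted* if $\{t\in\mathcal S\}\in\mathcal F_t$. Suppose that $\mathcal S$ is adapted and $|\mathcal S|\le J$. Let $X_t$ be $\mathcal F_{t+H}$-measurable, with $\mathbb E[|X_t|^2\mid\mathcal F_t]\le V$ on $\{t\in\mathcal S\}$. Then
$$\mathbb E\Big|\sum_{t\in\mathcal S}\big(X_t-\mathbb E[X_t\mid\mathcal F_t]\big)\Big|^2\le2HJV,\tag{14}$$
because terms at distance at least $H$ are orthogonal. All deviation bounds below follow from (14) and Chebyshev's inequality.

**Lemma 4.3:** Let $a\in\mathbb R^{n+1}$, $\epsilon\in(0,1)$ and $R=\max\{|a|,1/\epsilon\}$. There are deterministic integers $N_m\ge e^{-LR^2}N$ and adapted sets $\mathcal S_m$, $m=0,\dots,M$, computable from the data, such that:

1. $\mathcal S_m$ consists of at most $N_m$ received instants $t\le N-H$ with $|\xi_t-a|\le1$.
2. With probability at least $1-e^{LR^2}/N$, some $\mathcal S_m$ is *good*: it has exactly $N_m$ elements, and at most $\epsilon N_m$ of them have long gaps.

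The constant $L$ does not depend on $a$ or $\epsilon$.

*Proof:* *Step 1: the ball cannot be avoided.* For any fixed $L_2\ge1$, there is a number $p=e^{-LR^2}$ such that
$$\mathbb P(|\xi_{k^+}-a|\le1\mid\mathcal F_k)\ge p\quad\text{on }\{|\xi_k|\le L_2R\}.\tag{15}$$
To see this, require $(x_j,-K_0x_j+\eta_j)$ to lie in the unit ball around $a$ for every $j=k+1,\dots,k+H$. As long as this holds, $|\xi_j|\le LR$ whatever the attacker does. By Assumption 2.2 and the Gaussian exploration, each successive requirement then has conditional probability at least $e^{-LR^2}$. Since $k^+\le k+H$, (15) follows.

*Step 2: construction.* Let $\mathcal D$ be the set of received $t\le N-H$ with $|\xi_t-a|\le1$. Put $q=p\epsilon/(16H)$ and $N_m=\lceil q^{m+1}N\rceil$. Let $\mathcal S_0$ consist of the first $N_0$ elements of $\mathcal D$. Let $\mathcal S_{m+1}$ consist of the first $N_{m+1}$ elements of
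$$\{t^+:\ t\in\mathcal S_m,\ g_t>G\}\cap\mathcal D.$$
In each case all elements are taken if there are fewer. These sets are adapted. We may assume $N\ge4H$ and $q^{M+2}N\ge1$, since otherwise claim 2 is trivial for large $L$.

*Step 3: $\mathcal S_0$ is full.* By (5) and (14), there is a constant $Z$ with $\sum_{k<N}|\xi_k|\le ZN$ outside an event of probability $L/N$. The interval $[0,N-2H]$ contains at least $N/(2H)$ received instants. At least $N/(4H)$ of them then satisfy $|\xi_k|\le4HZ$.

Take $L_2\ge4HZ$. By (14) and (15), outside a further event of probability $L/(p^2N)$, at least $pN/(8H)\ge N_0$ of their successors lie in $\mathcal D$.

*Step 4: a full set that is not good fills the next one.* Let $m<M$. By Markov's inequality, $\mathbb P(\nu_t>4H\bar s/\epsilon\mid\mathcal F_t)\le\epsilon/4$. So, outside an event of probability $L/(\epsilon^2N_m)$, at most $\epsilon N_m/2$ elements of $\mathcal S_m$ have $\nu_t>4H\bar s/\epsilon$. Any other element with a long gap satisfies $|\xi_{t+G}|\le L_2R$, if $L_2$ is large enough.

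Consider the adapted set
$$\{t+G:\ t\in\mathcal S_m,\ g_t>G,\ |\xi_{t+G}|\le L_2R\}.$$
It has at most $N_m$ elements, and their successors are distinct. If $\mathcal S_m$ is full but not good, it has at least $\epsilon N_m/2$ elements.

By (14) and (15), outside an event of probability $L/(q^2N_m)$, at least $p\epsilon N_m/4\ge4qN_m$ of these successors then lie in the ball. At most one of them exceeds $N-H$. Since $4qN_m-1\ge N_{m+1}$, the set $\mathcal S_{m+1}$ is full.

*Step 5.* Each element of $\mathcal S_M$ follows $M$ consecutive long gaps. By Lemma 2.1 its own gap is not long, so $\mathcal S_M$ is good whenever it is full. Hence some set is good outside events of total probability at most $L/(q^{M+3}N)$. Finally, $q\ge e^{-LR^2}$ because $\epsilon\ge1/R$. ∎

Write $\mathcal S(a,\epsilon)$ for the first good set.

**Definition 4.1:** $\mathcal P$ is *alias-free* if there is $c>0$ such that, for all $g\le G$ and $\Theta,\Theta'\in\mathcal P$,
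$$|\Phi_g(\Theta')-\Phi_g(\Theta)|\ge c\,\big|[A'-A\ \ B'-B]\big|.\tag{16}$$
□

Fix unit vectors $a_1,\dots,a_{nG+1}\in\mathbb R^{n+1}$, any $n+1$ of which are linearly independent. By (1), we can also fix $L_0$ such that, for every true plant in $\mathcal P$,
$$\nu_t\le8H\bar s\quad\Longrightarrow\quad|x_{t^+}-\Phi_{g_t}(\Theta)\xi_t|\le L_0.$$

**Algorithm 1: Learning under packet-reading DoS**

1. Apply (4) on $[0,N]$, and choose $R\ge8$.
2. Form the sets $\mathcal S(Ra_i,1/8)$. Let $\hat{\mathcal P}$ consist of all $\Theta'\in\mathcal P$ that satisfy $|x_{t^+}-\Phi_{g_t}(\Theta')\xi_t|\le L_0$ on at least three quarters of each set.
3. With $b_i,\epsilon$ from Lemma 4.2, let $\hat\Theta$ minimize $\mathcal J(\Theta')=\max_i|\langle y_t(\Theta')\rangle_{\mathcal S(b_i,\epsilon)}|$ over the compact set $\hat{\mathcal P}$.
4. Solve (2) for $\hat\Theta$ and return its gain $\hat K$.

If a required set does not exist or $\hat{\mathcal P}$ is empty, take any $\hat\Theta\in\mathcal P$.

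**Theorem 4.1:** Let $\mathcal P$ be compact and alias-free, and let Assumptions 2.1–2.4 hold.

(i) Take $R=c\sqrt{\log N}$ with $c$ small, and replace Step 3 by any choice of $\hat\Theta\in\hat{\mathcal P}$. For large $N$, in every scenario, the errors in $[A\ B]$ and $K^\star$ are at most $L/\sqrt{\log N}$ with probability at least $1-N^{-1/2}$.

(ii) If $T>T_c(A)$ throughout $\mathcal P$, take $R$ to be a sufficiently large constant. Then, in every scenario,
$$\mathbb P\big(|\hat\Theta-\Theta|+|\hat K-K^\star|>\alpha\big)\le\frac{L}{N\alpha^2},\qquad0<\alpha\le1.\tag{17}$$

*Proof:* The gain is Lipschitz on $\mathcal P$, so it suffices to bound the parameter error. The index of the first good set is random. We therefore apply (14) to each of the $M+1$ adapted sets and take a union bound.

(i) We have $\mathbb P(\nu_t>8H\bar s\mid\mathcal F_t)\le1/8$. By Lemma 4.3 and (14), outside an event of probability $e^{LR^2}/N$, all sets in Step 2 exist and $\Theta\in\hat{\mathcal P}$.

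Take any $\Theta'\in\hat{\mathcal P}$ and put $Y_g=\Phi_g(\Theta')-\Phi_g(\Theta)$. By the choice of the $a_i$, there is a fixed $c_1>0$ such that, for each $g$, at most $n$ indices satisfy $|Y_ga_i|<c_1|Y_g|$. So one index $i$ satisfies $|Y_ga_i|\ge c_1|Y_g|$ for all $g\le G$.

Both $\Theta$ and $\Theta'$ pass the test of Step 2 on at least half of $\mathcal S(Ra_i,1/8)$. They therefore both pass it at some $t$ with $g=g_t\le G$. For this $t$,
$$(c_1R-1)|Y_g|\le|Y_g\xi_t|\le2L_0.$$
For $R\ge2/c_1$, (16) gives
$$\big|[A'-A\ \ B'-B]\big|\le L/R\qquad\text{for all }\Theta'\in\hat{\mathcal P}.\tag{18}$$
Choosing $R$ so that $e^{LR^2}\le\sqrt N$ proves (i).

(ii) Fix $R$ so that the right side of (18) is at most $\varrho$. All the numbers $N_m$ are now at least $cN$. Outside an event of probability $L/N$, we have $\Theta\in\hat{\mathcal P}$, (18) holds, the sets $\mathcal S(b_i,\epsilon)$ exist, and $\langle\nu_t\rangle\le2H\bar s$ on each of them.

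Let $W$ be the sum, over all points $b_i$, all $m\le M$ and all $j<H$, of
$$\frac1{N_m}\Big|\sum_{t\in\mathcal S_m}\mathbf 1_{\{g_t>j\}}v_{t+j+1}\Big|.$$
The summands have conditional mean zero, so $\mathbb EW^2\le L/N$ by (14). Since $A'^{-1}$ is bounded on $\mathcal P$, (11) and Lemma 4.2 give
$$\gamma|\hat\Theta-\Theta|-LW\le\mathcal J(\hat\Theta)\le\mathcal J(\Theta)\le LW.$$
Thus $|\hat\Theta-\Theta|\le2LW/\gamma$, and (17) follows. ∎

*Proof of the upper bounds in Theorem 3.1:* The operator $\mathcal L\colon Y\mapsto A^{-1}Y\mathcal A$ has spectrum $\mathrm{rat}(A)$. The derivative of $\Phi_g$ with respect to $[A\ B]$ is
$$Y\mapsto\sum_{j=0}^{g-1}A^{g-1-j}Y\mathcal A^j=A^{g-1}S_g(\mathcal L)Y.$$
If $\Theta_0$ is not aliased, this map is invertible for every $g\le G$. A small ball around $\Theta_0$ is then alias-free, and Theorem 4.1(i) applies.

If $T>T_c(A_0)$, a small ball also contains no resonant plant, because $\mathcal R_G$ is closed. Theorem 4.1(ii) then applies. In the aliased case, the upper bound holds because $\mathcal P$ is compact. ∎

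The next result replaces the small ball by a condition on the poles.

**Corollary 4.1:** Let Assumptions 2.1–2.4 hold on a compact set $\mathcal P$ of any size. Suppose that every pole of every plant in $\mathcal P$ satisfies
$$(G-1)\,|\arg\lambda|<\pi/2.\tag{19}$$
Then (17) holds. For each $G\ge2$, the constant $\pi/2$ cannot be increased.

*Proof:* For $G=1$, no plant is resonant and (16) is trivial. Let $G\ge2$.

Every $r\in\mathrm{rat}(A)$ satisfies $(G-1)|\arg r|<\pi$. So $1,r,\dots,r^{G-1}$ lie in an open half-plane bounded by a line through the origin, and so do their partial sums. Thus no plant is resonant.

Condition (19) also gives $|\arg\lambda|<\pi/G$. For $g\le G$, the matrix $A$ is then the principal $g$th root of $A^g$, and $S_g(A)$ is nonsingular. Hence $\Phi_g$ determines $[A\ B]$ on $\mathcal P$. Together with the local bound just proved and compactness, this gives (16).

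For sharpness with $G=2$, take the poles $\pm\mathrm i/2$. For $G\ge3$, take $\theta$ slightly larger than $\pi/(G-1)$. The origin is interior to the convex hull of $1,e^{\mathrm i\theta},\dots,e^{\mathrm i(G-1)\theta}$. These are the limiting directions of the $S_g(\rho e^{\mathrm i\theta})$ as $\rho\to\infty$, so $\rho e^{\mathrm i\theta}\in\mathcal R_G$ for large $\rho$. A plant with poles $\frac12e^{\pm\mathrm i\theta/2}$ and $\frac1{2\rho}e^{\pm\mathrm i\theta/2}$ is then resonant, and Theorem 3.1 applies. ∎

**Remark 4.1:** For a sampled plant, (19) holds when the longest outage that can be repeated indefinitely, $G-1$ samples, is shorter than a quarter period of the fastest oscillation. The Nyquist condition $G|\arg\lambda|<\pi$ allows about half a period. For $G\ge3$ it does not protect against an attacker that reads packets. □

## V. EXAMPLES AND DISCUSSION

*Least squares can fail for every $T$.* Take a scalar Schur plant, $K_0=0$ and i.i.d. Gaussian noise. Let the attacker act only at positive multiples of an integer larger than $T$, and deny such an instant $k$ when $v_ku_{k-1}>0$. The sum of $v_{t+1}u_t$ over all received $t<N$ is $o(N)$. Its sum over the surviving transitions is therefore $-cN+o(N)$. The Gram matrix is $O(N)$, so the normal equations exclude consistency.

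*The first regions.* A point of $\mathcal R_3$ is a zero of $1+q_1r+q_2r^2$ with $1\ge q_1\ge q_2\ge0$, and $\mathcal R_2$ corresponds to $q_2=0$. This gives
$$\mathcal R_2=(-\infty,-1],\qquad\mathcal R_3=\mathcal R_2\cup\{r:\ \mathrm{Re}\,r\le-\tfrac12,\ |r+1|\ge1\}.$$
For example, every plant with a pole in $[-1,0)$ has $T_c=2$. Such plants include an open set, namely those with a simple pole in $(-1,0)$.

*A damped oscillator.* Let the poles be $(-1\pm2\mathrm i)/5$. The ratios other than $1$ are $-1\pm2\mathrm i$ and $(-3\pm4\mathrm i)/5$. None is a root of unity, so the plant is never aliased. However, $r=-1+2\mathrm i$ satisfies $\frac35r+\frac15r^2+\frac15r^3=1$, and no ratio lies in $\mathcal R_2$. Thus $T_c=3/2$. The local error has order $N^{-1/2}$ for every permitted duty cycle below $2/3$, and order $(\log N)^{-1/2}$ from $2/3$ onward.

*Plants with $T_c=1$.* If all poles are real and positive, every $S_g(r)$ is positive and $T_c=1$. Among nonsingular Schur matrices the converse also holds. Negative poles were treated above. For a nonreal pole $\lambda$, put $r=1/\lambda$. As $g\to\infty$, the directions of $r^g-1$ accumulate on a subgroup of the circle with at least three elements. Hence finitely many of the points $r^g-1$ have zero in their convex hull, and $G_c<\infty$.

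*The inverted pendulum of [1].* The continuous-time poles are $0$ and the zeros of $(\lambda+\alpha_1)(\lambda^2-\alpha_2)+\alpha_3$, where the physical parameters give $\alpha_1,\alpha_2>0$ and $0<\alpha_3<\alpha_1\alpha_2$. This cubic is positive at $-\alpha_1$ and negative at $0$, so its zeros are real. For a small enough sampling period, all discrete poles are positive and $T_c=1$. The rate $N^{-1/2}$ is then attainable at every duty cycle for which a gain satisfying Assumption 2.4 is available.

**Remark 5.1:** The threshold $T_c$ concerns learning, whereas the bound $T^\star$ of [1] concerns closed-loop stability. Neither implies the other. Algorithm 1 establishes the optimal order in $N$ only. It relies on rare large excursions, so its constants can be very large. Its test points come from a compactness argument, and its minimization is not convex. □

## VI. CONCLUSION AND FUTURE WORKS

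We have determined how much DoS the learning of an optimal set-point regulator can withstand when the data are noisy and the attacker reads the packets. Under Assumptions 2.1–2.4, the critical duty cycle belongs to $\{\frac12,\frac23,\frac34,\dots\}\cup\{1\}$ and depends only on the poles. Below it, the attack-free rate is attainable locally, and also globally under (19). At and above it, the minimax error decays logarithmically or not at all.

Open problems include an efficient estimator with moderate constants, nonconstant exosignals, and the thresholds that apply when the DoS frequency is also bounded or the noise is known to be i.i.d.
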